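\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\title{A short solution of the Monge problem on a Hilbert space\\
with an arbitrary Gaussian measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\varepsilon}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Nolot's theorem on optimal maps for the distance cost
on a Hilbert space. Lusin's theorem takes the place of the Gaussian
differentiation theorem, and no condition on the covariance is needed.
\end{abstract}

\section{Introduction}

Let $H$ be a separable Hilbert space, with norm $|\cdot|$ and scalar product
$\langle\cdot,\cdot\rangle$, and let $\rho_0,\rho_1$ be Borel probability
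measures on $H$. The \emph{Monge problem} for the distance cost asks for a Borel
map $T:H\to H$ attaining
\begin{equation}\label{Monge}
  \inf_{T_\#\rho_0=\rho_1}\int_H|x-T(x)|\,d\rho_0(x).
\end{equation}

\begin{theorem}\label{Main}
Let $\gamma$ be any Gaussian measure on $H$. If $\rho_0$ and $\rho_1$ are
absolutely continuous with respect to $\gamma$ and have finite first moments,
then \eqref{Monge} has a solution. In particular, this holds when $\rho_0$ and
$\rho_1$ have finite relative entropy with respect to $\gamma$.
\end{theorem}

The second assertion follows from the first, because a density $f$ satisfies
Young's inequality $f|x|\le f\log f-f+e^{|x|}$, and $e^{|x|}\in L^1(\gamma)$ by
Fernique's theorem.

The finite entropy case is the main theorem of Nolot \cite{Nolot}, who assumes
that the covariance eigenvalues of $\gamma$ satisfy $c_{i+1}\le c_i/i^{a}$ with
$a>5/2$. He follows the density point method of Champion and De Pascale
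\cite{CDP1,CDP2}, and for this he needs Ti\v{s}er's differentiation theorem
\cite{Tiser}. That theorem rests on dimension-free maximal inequalities, and its
conclusion fails for general Gaussian measures (see \cite{WYZZZ} for a recent
characterization). The other closely related work is by Cavalletti \cite{Cav},
who treats a different cost, the Cameron--Martin norm, by disintegration along
transport rays. We use neither density points nor a decomposition into rays.

\medskip

The hypotheses of Theorem \ref{Main} are assumed from now on, and we fix finite
Borel densities $f_i=d\rho_i/d\gamma$. For $\Pi$ in the set $C(\rho_0,\rho_1)$
of couplings, put
\[
  I(\Pi):=\int|x-y|\,d\Pi,\qquad J(\Pi):=\int\alpha(x-y)\,d\Pi,\qquad
  \text{where }\alpha(v):=\sqrt{1+|v|^2}.
\]
Both integrals are finite. The minimum of $I$ is the Wasserstein distance
$W_1(\rho_0,\rho_1)$. As in \cite{Nolot}, $\Opt_1$ is the set of minimizers of
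$I$, and $\Opt_2$ is the set of minimizers of $J$ on $\Opt_1$. Selection by such
a second variational problem goes back to \cite{AP,AKP}. Given $\Pi$ and
$t\in(0,1)$, we write
\[
  x_t:=(1-t)x+ty,\qquad \rho_t:=(x_t)_\#\Pi .
\]

The idea is to work with the mean destination $T(x)$ of the mass leaving $x$.
For a suitable $\Pi\in\Opt_2$, an exchange of mass shows that
$\langle T(x_t)-y,y-x\rangle\ge0$ whenever $f_0(x_t)>0$. Although $T$ is only
measurable, Lusin's theorem allows us to let $t\to0$. Jensen's inequality then
forces $y=T(x)$.

Section 2 constructs $\Pi$. It follows the approximation schemes of
\cite{Cav,Nolot}, with a single passage to the limit and without entropy.
Section 3 contains the exchange of mass and the application of Lusin's theorem.
Section 4 concludes, and answers two questions left open in \cite{Nolot}.
The strategy of applying monotonicity at starting points which lie on another
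transport segment is due to \cite{CDP1,CDP2}, and the overlap of interpolations
at small times was used for strictly convex costs in \cite{Gigli,CH}. Our
contribution is to combine these ideas through the map $T$. This replaces the
differentiation theorem and Sections 3--5 of \cite{Nolot} by two short lemmas.

\section{Absolute continuity along a geodesic of $(\mathcal{P}_1(H),W_1)$}

For $M>0$ let
\[
  \omega(M):=\sup\big\{\rho_0(E_0)+\rho_1(E_1):\
  \gamma(E_0)\le 1/M,\ \gamma(E_1)\le 1/M\big\}.
\]
By absolute continuity, $\omega(M)\to0$ as $M\to\infty$. We look for a coupling
such that
\begin{equation}\label{Bound}
  \rho_t(A)\le M\gamma(A)+\omega(M)
  \qquad\text{for all Borel sets $A$, all $M>0$ and all $t\in(0,1)$.}
\end{equation}

In finite dimension this is a standard form of McCann's displacement convexity
\cite{McCann}; see also \cite[Chapter 9]{AGS} and \cite[Section 7]{Cav}. For
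completeness we derive it from three textbook facts on $\R^d$.

\begin{itemize}
\item \emph{Kantorovich duality} \cite[Theorem 5.10]{Villani}. Let $\Pi$ be
optimal, with finite cost, for a continuous cost $c(x-y)\ge0$. Then there is
$\psi:\R^d\to[-\infty,\infty)$ such that, for $\Pi$-a.e.\ $(x,y)$, the infimum
$u(x):=\inf_{y'}\,[c(x-y')-\psi(y')]$ is finite and attained at $y$.

\item \emph{Alexandrov's theorem} \cite[Theorem 14.25]{Villani}. At almost every
point, a semiconcave function $u:\R^d\to\R$ has a second order expansion, and
$\nabla u$ has on its domain a first order expansion, with the same symmetric
matrix $D^2u$.

\item \emph{The area formula} \cite[3.1.8, 3.2.5]{Federer}. Let $E$ be a Borel
set and let $F:E\to\R^d$ be differentiable, relative to $E$, at each point of
$E$. Then $\int_{F(E)}g\,dx\le\int_E g(F)\,|\det DF|\,dx$ for Borel $g\ge0$,
with equality if $F$ is injective.
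\end{itemize}

\begin{proposition}\label{Finite}
Suppose that $H=\R^d$ and that $\gamma$ has a positive log-concave density $g$.
Let $c:\R^d\to[0,\infty)$ be smooth and Lipschitz, with bounded and positive
definite Hessian. Then every coupling $\Pi$ which is optimal for the cost
$c(x-y)$ satisfies \eqref{Bound}.
\end{proposition}

\begin{proof}
The potential $u$ is finite everywhere because $c$ is Lipschitz, and it is
semiconcave because $D^2c$ is bounded. For $\Pi$-a.e.\ $(x,y)$, the point $x$ is
an Alexandrov point of $u$ and minimizes $c(\cdot-y)-u$. Hence
\[
  \nabla u(x)=\nabla c(x-y),\qquad D^2u(x)\le G:=D^2c(x-y).
\]
Now $\nabla c$ is a diffeomorphism onto an open set. So $\Pi$ is induced by the
map $S:=\Id-(\nabla c)^{-1}\circ\nabla u$, and the properties above hold with
$y=S(x)$ for all $x$ in a Borel set $\Omega$ of full $\rho_0$-measure. On
$\Omega$ we have $DS=G^{-1}(G-D^2u)$. This matrix is similar to
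$G^{-1/2}(G-D^2u)G^{-1/2}$, so its eigenvalues $\lambda_j$ are nonnegative.
Thus $S_t:=(1-t)\Id+tS$ satisfies
\begin{equation}\label{Det}
  \det DS_t=\prod_j(1-t+t\lambda_j)\ge\prod_j\lambda_j^t=(\det DS)^t .
\end{equation}

The map $S_t$ is injective on $\Omega$. Indeed, let $S_t(x)=S_t(x')$, and put
$v=x-S(x)$, $v'=x'-S(x')$, so that $x'-x=t(v'-v)$. Adding the minimality
properties of $x$ and $x'$ gives
\[
  c(v)+c(v')\le c(x'-S(x))+c(x-S(x'))
  =c\big((1-t)v+tv'\big)+c\big(tv+(1-t)v'\big).
\]
By strict convexity $v=v'$, and so $x=x'$.

Let $B:=\{x\in\Omega: f_0(x)\le M,\ f_1(S(x))\le M\}$. Since
$\gamma(f_i>M)\le1/M$, we have $\rho_0(B^c)\le\omega(M)$. For every Borel set
$E\subset B$,
\[
  \int_E f_0\,g\,dx\le\rho_1(S(E))\le M\gamma(S(E))\le M\int_E g(S)\det DS\,dx .
\]
So almost everywhere on $B$, the function $f_0g$ is bounded both by
$Mg(S)\det DS$ and by $Mg$. By log-concavity and \eqref{Det},
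\[
  f_0\,g\le M g^{1-t}\big(g(S)\det DS\big)^t\le M g(S_t)\det DS_t
  \qquad\text{a.e.\ on }B.
\]
Integrate over $B\cap S_t^{-1}(A)$. As $S_t$ is injective, the area formula
gives $\rho_0(B\cap S_t^{-1}(A))\le M\gamma(A)$, and \eqref{Bound} follows.
\end{proof}

The estimate does not involve the dimension, so it passes to $H$.

\begin{proposition}\label{Infinite}
Some $\Pi\in\Opt_2$ satisfies \eqref{Bound}.
\end{proposition}

\begin{proof}
Let $\pi_n$ be orthogonal projections of finite rank converging pointwise to
the identity. The images $\gamma^n,\rho_0^n,\rho_1^n$ of $\gamma,\rho_0,\rho_1$
under $\pi_n$ converge weakly to these measures. Define $\ee_n>0$ and $c_n$ by
\[
  \ee_n^2:=\frac1n+\int|x-\pi_nx|\,d(\rho_0+\rho_1),\qquad
  c_n(v):=\sqrt{\ee_n^4+|v|^2}+\ee_n\alpha(v).
\]
By dominated convergence $\ee_n\to0$. Let $\Pi_n\in C(\rho_0^n,\rho_1^n)$ be
optimal for $c_n(x-y)$. The marginals are tight, so along a subsequence $\Pi_n$
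converges weakly to some $\Pi\in C(\rho_0,\rho_1)$.

Put $W:=W_1(\rho_0,\rho_1)$ and let $Q\in\Opt_1$. The triangle inequality for
$W_1$ gives $I(\Pi_n)\ge W-\ee_n^2$. Comparing $\Pi_n$ with
$(\pi_n\times\pi_n)_\#Q$, and using $c_n(\pi_nv)\le c_n(v)$, we get
\[
  I(\Pi_n)+\ee_nJ(\Pi_n)\le\int c_n(x-y)\,d\Pi_n\le\int c_n(x-y)\,dQ
  \le W+\ee_n^2+\ee_nJ(Q).
\]
Hence $I(\Pi_n)\to W$ and $J(\Pi_n)\le J(Q)+2\ee_n$. Since $I$ and $J$ are
weakly lower semicontinuous, $\Pi\in\Opt_2$.

The Gaussian measure $\gamma^n$ has a positive log-concave density on its
support, a finite dimensional affine space, and $\rho_i^n\ll\gamma^n$. So
Proposition \ref{Finite} applies to $\Pi_n$ on that space. Taking preimages
under $\pi_n$ shows that projection does not increase $\omega$. Integrating over
the level sets of a continuous function $\varphi:H\to[0,1]$, we obtain
\[
  \int\varphi(x_t)\,d\Pi_n\le M\int\varphi\,d\gamma^n+\omega(M).
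\]
In the limit the same inequality holds for $\Pi$ and $\gamma$. This gives
\eqref{Bound} for open sets by monotone convergence, and then for Borel sets by
outer regularity of $\gamma$.
\end{proof}

\section{Structure of the selected element of $\Opt_2$}

Fix $\Pi$ as in Proposition \ref{Infinite}. Letting $M\to\infty$ in
\eqref{Bound} shows that $\rho_t\ll\gamma$. Let $f_t$ be a finite Borel density
of $\rho_t$.

Let $\Pi'$ be any element of $\Opt_2$. (For Theorem \ref{Main} alone, one may
take $\Pi'=\Pi$.) Write $d\Pi'(z,w)=d\Pi'_z(w)\,d\rho_0(z)$. After a change on a
$\rho_0$-null set, every conditional law $\Pi'_z$ has a finite first moment, and
\[
  T(z):=\int_H w\,d\Pi'_z(w)
\]
defines a Borel map from $H$ to $H$.

The first lemma is an averaged form of the usual monotonicity along transport
segments: mass which starts on the way from $x$ to $y$ does not stop before $y$.

\begin{lemma}\label{Exchange}
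Let $t\in(0,1)$. For $\Pi$-a.e.\ $(x,y)$ such that $f_0(x_t)>0$,
\[
  \langle T(x_t)-y,\,y-x\rangle\ge0 .
\]
\end{lemma}

\begin{proof}
Let $\theta:=f_0/(f_0+f_t)$, with $0/0:=0$. Then $\theta\le1$ and
$\theta\rho_t\le\rho_0$. Write $z:=x_t$, and define a measure on $H^3$ by
\[
  d\sigma(x,y,w):=\mathbf 1_{\{\langle w-y,\,y-x\rangle<0\}}\,
  \theta(z)\,d\Pi'_z(w)\,d\Pi(x,y).
\]
It suffices to show that $\sigma=0$. Indeed, for $\Pi$-a.e.\ $(x,y)$ with
$f_0(z)>0$ we then have $\langle w-y,y-x\rangle\ge0$ for $\Pi'_z$-a.e.\ $w$, and
we integrate in $w$.

The two properties of $\theta$ give $(x,y)_\#\sigma\le\Pi$ and
$(z,w)_\#\sigma\le\Pi'$. We can therefore exchange the destinations $y$ and $w$:
the measure
\[
  Q:=\tfrac12\big[\Pi-(x,y)_\#\sigma+\Pi'-(z,w)_\#\sigma
  +(x,w)_\#\sigma+(z,y)_\#\sigma\big]
\]
is nonnegative and has marginals $\rho_0$ and $\rho_1$. Since
$|x-y|=|x-z|+|z-y|$,
\[
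  0\le2I(Q)-I(\Pi)-I(\Pi')=\int\big(|x-w|-|x-z|-|z-w|\big)\,d\sigma .
\]
The integrand is nonpositive. Hence $Q\in\Opt_1$, and $\sigma$-a.e.\ the
triangle inequality is an equality, that is, $z\in[x,w]$. We also have
$\langle w-y,y-x\rangle<0$ $\sigma$-a.e. Together these say that $x\ne y$ and
$w=x+s(y-x)$ for some $s\in[t,1)$.

Put $h(r):=\alpha(r(y-x))$. Since $Q\in\Opt_1$ and $\Pi,\Pi'\in\Opt_2$,
\[
  0\le2J(Q)-J(\Pi)-J(\Pi')
  =\int\Big(\big[h(s)-h(s-t)\big]-\big[h(1)-h(1-t)\big]\Big)\,d\sigma .
\]
This integrand is strictly negative, because $h$ is strictly convex and $s<1$.
Therefore $\sigma=0$.
\end{proof}

The second lemma is a well-known consequence of uniform absolute continuity. It
is all that we need in place of a differentiation theorem.

\begin{lemma}\label{Lusin}
Let $F$ be a Borel map from $H$ to a separable Hilbert space. Then
$F(x_t)\to F(x)$ in $\Pi$-measure as $t\to0$.
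\end{lemma}

\begin{proof}
Let $\eta>0$ and choose $M$ with $\omega(M)\le\eta$. By Lusin's theorem there is
a compact set $K$ such that $F|_K$ is continuous and
$(\rho_0+M\gamma)(K^c)\le\eta$. By \eqref{Bound}, for each $t$ the points $x$
and $x_t$ both lie in $K$ outside a set of $\Pi$-measure at most $2\eta$. As
$F|_K$ is uniformly continuous, there is $\delta>0$, independent of $t$, with
\[
  \Pi\big(|F(x_t)-F(x)|>\eta\big)\le2\eta+\Pi\big(t|x-y|>\delta\big).
\]
The last term tends to $0$ with $t$, and $\eta$ is arbitrary.
\end{proof}

\section{Proof of the main theorem and comments}

A map which is admissible in \eqref{Monge} induces a coupling with the same
cost, and $\Opt_2\subset\Opt_1$. So Theorem \ref{Main} follows from the next
statement.

\begin{theorem}\label{Unique}
The set $\Opt_2$ has exactly one element, and this element is induced by a Borel
map.
\end{theorem}

\begin{proof}
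Take $\Pi$, $\Pi'$ and $T$ as in Section 3. By Lemma \ref{Lusin} with
$F=(f_0,T)$, there is a sequence $t_k\to0$ such that, for $\Pi$-a.e.\ $(x,y)$,
\[
  f_0(x_{t_k})\to f_0(x)>0\qquad\text{and}\qquad T(x_{t_k})\to T(x).
\]
Passing to the limit in Lemma \ref{Exchange} gives
$\langle T(x)-y,y-x\rangle\ge0$, that is,
\begin{equation}\label{Pyth}
  |x-T(x)|^2\ge|x-y|^2+|y-T(x)|^2\qquad\Pi\text{-a.e.}
\end{equation}
By \eqref{Pyth} and then Jensen's inequality,
\[
  J(\Pi)\le\int\alpha(x-T(x))\,d\rho_0(x)
  \le\iint\alpha(x-w)\,d\Pi'_x(w)\,d\rho_0(x)=J(\Pi').
\]
The two ends are equal and finite. Equality in the first step, together with
\eqref{Pyth}, gives $y=T(x)$ $\Pi$-a.e. Equality in the second gives
$\Pi'_x=\delta_{T(x)}$ $\rho_0$-a.e., since $\alpha$ is strictly convex. Thus
$\Pi=(\Id,T)_\#\rho_0=\Pi'$.
\end{proof}

We close with two comments on the questions at the end of \cite{Nolot}.

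\medskip

First, uniqueness is obtained in \cite[Theorem 5.1]{Nolot} only among the
elements of $\Opt_2$ along which the entropy satisfies a convexity inequality.
Theorem \ref{Unique} shows that it holds in the whole of $\Opt_2$.

\medskip

Second, Theorem \ref{Main} does not extend to an arbitrary target $\rho_1$,
however fast the eigenvalues decay. Let $\dim H=\infty$, and let $\gamma$ be
centered and nondegenerate, with an orthonormal eigenbasis $(e_i)$ and
eigenvalues $(c_i)$. By the law of large numbers, $\gamma$ is concentrated on
\[
  L:=\Big\{x\in H:\ \lim_{n\to\infty}\frac1n\sum_{i\le n}
  \frac{\langle x,e_i\rangle^2}{c_i}=1\Big\}.
\]
This set meets each half-line from the origin at most once. Take $\rho_0=\gamma$
and $\rho_1=\frac12(\gamma+\delta_0)$. Every coupling $\Pi$ satisfies
\[
  I(\Pi)\ge\int(|x|-|y|)\,d\Pi=\frac12\int|x|\,d\gamma,
\]
with equality exactly when $y\in[0,x]$ $\Pi$-a.e. Equality is reached by leaving
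half of the mass at each point in place and sending the other half to $0$. A map
$T$ reaching equality would satisfy $T(x)\in[0,x]\cap(L\cup\{0\})=\{0,x\}$ for
a.e.\ $x\in L$. The restriction of $T_\#\gamma$ to $L$ would then be
$\mathbf 1_{\{T(x)=x\}}\gamma$, which cannot equal $\gamma/2$. On the other
hand, the Monge infimum equals the minimum over couplings for a continuous
nonnegative cost and an atomless source on a Polish space \cite{Pratelli}. So
\eqref{Monge} has no solution for this pair of measures.

\end{document}
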